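\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Denoising Noisy Neural Networks at Any Noise Level:\\ An Iterated-Logarithm Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noisy neural network (NoisyNN) is a network whose weights are known only up to additive Gaussian noise, as happens after analog transmission or storage. Shao, Liew and G\"und\"uz proposed to denoise such a network with the aim of restoring its outputs, and analyzed an affine denoiser on two small models. This paper determines the performance limit of denoising for deep networks. Consider all ReLU networks with $L$ hidden layers of width $n$ whose layers have spectral norm at most one. At any fixed weight variance to noise power ratio (WNR) $\eta$, the smallest achievable worst-case squared output error is, up to factors depending only on $L$,
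\[
\min\Big\{1,\ \frac{1}{\eta\,\log^{(L)}n}\Big\},
\]
where $\log^{(L)}$ is the $L$-fold iterated logarithm. The function of a sufficiently wide network can therefore be recovered at every WNR, however low, although its weights cannot. The denoiser that attains the limit uses no data, prior or retraining, and returns a network of the original architecture. The converse applies to every estimator and shows that each hidden layer adds one exponential to the required width. In contrast, every affine denoiser has an error floor of order $1/(1+\eta)$, even when an oracle tunes it layer by layer.
\end{abstract}

\section{Introduction}
The weights of a deep neural network (DNN) often reach their user with noise in them. What the user needs is the function that those weights compute, and a function may be easier to recover than the parameters that describe it. This paper asks how much easier.

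\subsection{Applications}
{\it\textbf{Wireless delivery}}: A trained DNN can be sent over a wireless channel by mapping its weights directly to channel symbols \cite{AirNet}. The receiver obtains each weight with additive white Gaussian noise (AWGN).

{\it\textbf{Analog storage}}: A DNN kept in analog memory is perturbed when it is written and read \cite{Isik,Joshi}, and AWGN is a common model for the perturbation.

In both settings the user typically has neither the training data nor a statistical model of the weights. A useful guarantee should hold for whichever network was sent or stored.

\subsection{Related work}
{\it\textbf{Analyzing and protecting NoisyNNs}}: Computation with unreliable components goes back to von Neumann \cite{von}, who restored the signal after each stage of a circuit. The propagation of noise through random and trained DNNs is studied in \cite{LiSaad,Semenova}. Most protective measures act before the noise does, by training with injected noise \cite{Joshi}, by coding the weights \cite{Isik}, or by transforming the model before it is programmed \cite{Karfakis}.

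{\it\textbf{Denoising NoisyNNs}}: Shao, Liew and G\"und\"uz \cite{Shao} formulated the receiver's problem and distinguished denoising, which targets the outputs, from estimation, which targets the weights. Their $\mathrm{MMSE}_{pb}$ denoiser applies an affine map to the weights of each layer. They optimized it analytically for a quadratic function and, approximately, for a shallow network with one input. For deep networks they tuned it by grid search and measured gains over maximum likelihood (ML) estimation. This leaves open whether affine maps are the right class and what the best denoiser can achieve.

{\it\textbf{Estimating functionals of a Gaussian mean}}: The output of a NoisyNN at a fixed input is a nonsmooth functional of a Gaussian mean. Following Lepski, Nemirovski and Spokoiny \cite{LNS}, Cai and Low \cite{CaiLow} showed that the minimax squared error for estimating $n^{-1}\sum_i|z_i|$ from $\NN(\bm z,\bm I)$ has order $1/\log n$. That functional is a network with one hidden layer and known output weights. The theory for general smooth functionals \cite{KZ} gives vanishing error when the total noise energy is small, which is not the case here. To our knowledge, neither consistency nor a depth-dependent converse was known for two or more hidden layers.

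{\it\textbf{Sources of the techniques}}: Our denoiser uses band-limited deconvolution \cite{SC} and extrapolation to zero noise from artificially raised noise levels \cite{SIMEX,Temme}. Its central step turns one Gaussian observation into another whose mean is transformed nonlinearly. Lou, Bresler and Pananjady \cite{LBP} constructed such reductions from signed kernels, for smooth transformations of a bounded mean and a known variance. Their output variance grows as the total variation error shrinks. We need a nonsmooth transformation, an unbounded mean, a partly unknown variance, and an output variance that does not depend on the total variation error. We obtain these by allowing a small random perturbation of the new mean. Our converse uses the method of two priors \cite{LNS,CaiLow}, the polynomial method for the collision problem \cite{AS} in Zhandry's small-range form \cite{Zhandry}, and its duality with bounded indistinguishability \cite{BIVW}.

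\subsection{Contributions}
Write $\Lambda=\log^{(L)}n$, and let $\DD^*$ be the smallest worst-case squared output error of any denoiser, as defined in Section~\ref{sec:model}. We prove that, for all sufficiently large $n$, all input dimensions and all $0<\eta\le\Lambda$,
\begin{equation}\label{eq:main}
c_L\min\Big\{1,\frac1{\eta\Lambda}\Big\}\ \le\ \DD^*\ \le\ C_L\min\Big\{1,\frac1{\eta\Lambda}\Big\}.
\end{equation}
In particular, the error can be made to vanish if and only if $\eta\log^{(L)}n\to\infty$. There are three results.
\begin{enumerate}
\item \textbf{An error floor for affine denoisers} (Proposition~\ref{prop:floor}). The ML estimator and every layerwise $\mathrm{MMSE}_{pb}$ denoiser have worst-case error at least $c/(1+\eta)$ on networks with $n$ inputs, however large $n$ is.
\item \textbf{A denoiser without a floor} (Theorem~\ref{thm:upper}). Our \emph{regenerative denoiser} adds noise to the network, shaped so that every layer again holds a Gaussian observation of nearly the correct activations. The output neuron then averages the noise away.
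\item \textbf{A matching converse} (Theorem~\ref{thm:lower}). One ReLU layer can act as the decoder of a secret-sharing scheme, which makes its output exponentially harder to observe than its inputs. Repeating this $L-1$ times gives the lower bound.
\end{enumerate}

{\it Notations} -- Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean or spectral norm. The ReLU $\phi(t)=\max\{t,0\}$ acts coordinatewise, and $\bar{\bm h}$ is $\bm h$ with a last coordinate $1$ appended. We write $\gamma_v$ for $\NN(0,v)$, $*$ for convolution and $\TV$ for total variation distance. Logarithms are natural. The positive constants $c,C$ are absolute, $c_L,C_L$ depend only on $L$, and all four may change from line to line. We put $E_0=\Lambda$ and $E_{l+1}=e^{E_l}$, so that $E_L=n$.

\section{System Model}\label{sec:model}
\subsection{Noisy neural networks}
A network with $d$ inputs, $L\ge1$ hidden layers of width $n$ and weights $\bm w=(\bm W_1,\dots,\bm W_{L+1})$ computes
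\[
\bm h_0=\bm x,\qquad \bm h_l=\phi(\bm W_l\bar{\bm h}_{l-1})\quad(1\le l\le L),\qquad \FF(\bm x|\bm w)=\bm W_{L+1}\bar{\bm h}_L\in\RR .
\]
The last column of each matrix holds the biases. Let $\mathcal W$ be the set of all $\bm w$ with $\|\bm W_l\|\le1$ for every $l$. Inputs satisfy $\|\bm x\|\le1$, so $\|\bar{\bm h}_l\|^2\le l+2$. The receiver knows $\eta$ and observes $\bm r=(\bm R_1,\dots,\bm R_{L+1})$, where
\begin{equation}\label{eq:r}
\bm R_l=\bm W_l+\bm Z_l
\end{equation}
and all noise entries are independent $\NN(0,\sigma^2/n)$ with $\sigma^2=1/\eta$.

\begin{rem}[Normalization]
For a network without biases, the norm constraint amounts to measuring the output relative to the product of the spectral norms, as in margin theory \cite{BFT}. Up to constant factors, it is also the scaling under which wide networks learn features \cite{YSB}. Every layer in $\mathcal W$ has mean-square weight at most $1/n$, with near equality for orthogonal layers, which is why we call $\eta$ the WNR. If the actual WNR of each layer is at least $\eta$, the receiver can add noise to arrive at \eqref{eq:r}.
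\end{rem}

We will use the standard bound \cite{DS}, valid for an $n\times k$ matrix $\bm G$ of independent standard Gaussians with $k\le n$,
\begin{equation}\label{eq:norm}
\Pr\big(\|\bm G\|>3\sqrt n\big)\le e^{-n/2}.
\end{equation}

\subsection{Output error}
\begin{defi}[Worst-case output error]
A denoiser is a possibly randomized map from $\bm r$ to real weights $\hat{\bm w}$ of the same dimensions as $\bm w$. Its error is
\[
\DD=\sup_{\bm w\in\mathcal W}\ \sup_{\|\bm x\|\le1}\ \EE\min\Big\{1,\big(\FF(\bm x|\hat{\bm w})-\FF(\bm x|\bm w)\big)^2\Big\},
\]
and $\DD^*$ is the infimum of $\DD$ over all denoisers.
\end{defi}

This is the squared output error of \cite{Shao}, clipped at the scale of the output, with a worst case in place of a Gaussian prior. A denoiser does not see $\bm x$, so a bound on $\DD$ holds for every test distribution.

\section{Denoising NoisyNNs}
\subsection{Affine denoisers}
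\begin{defi}[Affine denoiser]
An affine denoiser replaces each entry $r$ of $\bm R_l$ by $\theta_lr+\rho_l$. The $2L+2$ real parameters $\theta_l,\rho_l$ may be chosen by an oracle that knows both $\bm r$ and $\bm w$.
\end{defi}

This class contains the ML estimator and the layerwise $\mathrm{MMSE}_{pb}$ denoiser with any choice of temperature parameters.

\begin{prop}[Error floor]\label{prop:floor}
Let $d=n$, and let $n$ be sufficiently large in terms of $L$. For every $\eta>0$, every affine denoiser has $\DD\ge c/(1+\eta)$.
\end{prop}

\begin{proof}
Let $D=n-1$, and let $\bm e_1,\dots,\bm e_D$ be orthonormal and orthogonal to the all-ones vector. Draw independent uniform bits $b_i\in\{0,1\}$ and vectors $\bm g_i\sim\NN(\bm0,\bm I_n)$. Set all biases to zero. Let the first layer be $(3\sqrt n)^{-1}\sum_ib_i\bm g_i\bm e_i^\top$, let the other hidden layers be identities, and let every output weight be $n^{-1/2}$. By \eqref{eq:norm}, $\bm w\in\mathcal W$ with probability $1-o(1)$.

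Put $t^2=9/(9+\eta)$ and $\bm x_i=t^{b_i}\bm e_i$. Then $\FF(\bm x_i|\bm w)=\frac{b_it}{3n}\sum_k\phi(g_{ik})$. Since $\EE\phi(g_{ik})>1/3$, Gaussian concentration shows that, with probability $1-o(1)$, this is at least $t/9$ for all $i$ with $b_i=1$. It is zero when $b_i=0$.

The entries of $\bar{\bm x}_i$ sum to one. Hence the outputs $\FF(\bm x_i|\hat{\bm w})$ depend only on the parameters and on
\[
Y=(\bm R_1\bar{\bm x}_1,\dots,\bm R_1\bar{\bm x}_D,\bm R_2,\dots,\bm R_{L+1}).
\]
Because $t^2(\sigma^2+1/9)=\sigma^2$, the vectors $\bm R_1\bar{\bm x}_i$ are the noisy bias plus independent $\NN(\bm0,\sigma^2\bm I/n)$ vectors, whatever the bits are. Thus $Y$ is independent of the bits.

Fix $Y$ and count the patterns $(\mathbf 1\{\FF(\bm x_i|\hat{\bm w})>t/18\})_{i\le D}$ obtained as the $p=2L+2$ parameters vary. Warren's bound \cite{Warren,GJ} states that $P\ge p$ polynomials of degree at most $q$ in $p$ variables have at most $(8eqP/p)^p$ sign patterns. Once the signs in the earlier layers are fixed, the at most $n^2$ pre-activations of the next layer on these inputs are polynomials of degree at most $L+1$. Applying the bound $L+1$ times gives at most $n^{C_L}$ patterns.

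By Hoeffding's inequality, with probability at least $1-n^{C_L}e^{-D/8}$ each pattern differs from $(b_i)$ in at least $D/4$ places. Each such place has output error at least $t/18$. Averaging over $i$ and $\bm w$ gives $\DD\ge\frac18(t/18)^2$.
\end{proof}

\subsection{Regenerating neurons}
Given a Gaussian observation of $z$, deconvolution yields a nearly unbiased estimate of $\phi(z)$. This is enough for one hidden layer. The error of that estimate, however, has a non-Gaussian law that depends on the unknown $z$, so the same step cannot simply be repeated in the next layer.

We therefore construct a random neuron whose output is again a Gaussian observation of known variance. Its input variance has a known part $U$ and an unknown part $s$. The unknown part comes from the weight noise and is proportional to the energy of the incoming activations. The receiver can multiply it by any $\lambda\ge1$ by adding noise to the incoming weights.

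\begin{prop}[Regenerating neuron]\label{prop:regen}
There is an absolute constant $C_0\ge1$ with the following property. Let $V\ge1$, $U\in[0,V]$, $\delta\in(0,1]$ and $\nu>0$, and put $\tau=(e^V/\delta)^{C_0}$. There is a random pair $(\lambda,\psi)$, with $\lambda\in[1,2]$ and $\psi:\RR\to\RR$, such that:
\begin{enumerate}
\item[(a)] $\psi$ is a constant plus a linear combination of $S$ translates of $\phi$, where $\Pr(S=0)=\delta$ and $\EE\max\{S-1,0\}\le\delta^2$.
\item[(b)] Let $z\in\RR$ and $s\in[0,V]$, and let $g\sim\NN(0,1)$ be independent of $(\lambda,\psi)$. There are independent random variables $\xi$ and $g'\sim\NN(0,1)$ with
\[
\TV\Big(\psi\big(z+\sqrt{U+\lambda s}\,g\big),\ \xi+\tau g'\Big)\le\nu,\qquad \EE\big(\xi-\phi(z)\big)^2\le C_0+3\delta z^2 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
(Sketch; the full proof is in Appendix~\ref{app:A}.) Deconvolution removes $U$, and Lagrange extrapolation to $\lambda=0$ removes $s$. Both operations require signed measures. Convolving the output with a wide Gaussian and a heavy-tailed variable of unit variance makes these measures positive. The resulting Markov kernel differs from $\phi$ plus independent noise so slightly that a correction is rarely needed, and each correction costs two ReLUs.
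\end{proof}

The bound on $\xi-\phi(z)$ does not depend on $V$. The whole cost of the input noise is paid in the Gaussian term $\tau g'$.

\subsection{The regenerative denoiser}
We apply Proposition~\ref{prop:regen} in units of $a=\varepsilon/\sqrt n$, where $\varepsilon$ is the target accuracy. Set
\[
H=1+\sqrt{L+2},\qquad B=1+5\sigma,\qquad \varepsilon^2=\delta=\frac{8C_0H^2\sigma^2}{\Lambda},\qquad \nu=n^{-2}.
\]
Starting from $\tau_0=0$, define for $l=1,\dots,L$
\begin{equation}\label{eq:tau}
U_l=B^2\tau_{l-1}^2,\qquad V_l=1+\frac{\Lambda}{8C_0}+U_l,\qquad \tau_l=(e^{V_l}/\delta)^{C_0}.
\end{equation}

\begin{defi}[Regenerative denoiser]
If $\varepsilon>1$, return the zero network. Otherwise do the following, with fresh randomness for each $l=1,\dots,L$.
\begin{enumerate}
\item Draw independent pairs $(\lambda_{l,i},\psi_{l,i})$, $i\le n$, from Proposition~\ref{prop:regen} with parameters $(V_l,U_l,\delta,\nu)$.
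\item Add independent $\NN(0,(\lambda_{l,i}-1)\sigma^2/n)$ noise to the entries of row $i$ of $\bm R_l$. Call the result $\widetilde{\bm R}_l$, and let $\bm A_l$ be $\widetilde{\bm R}_l$ without its last column.
\item If $l\ge2$ and $\|\bm A_l\|\le B$, draw $\bm p_l\sim\NN\big(\bm0,a^2\tau_{l-1}^2(B^2\bm I-\bm A_l\bm A_l^\top)\big)$. Otherwise put $\bm p_l=\bm0$.
\end{enumerate}
These draws are made once. They define the function $\widehat\FF(\bm x)=\bm R_{L+1}\bar{\bm u}_L$, where
\begin{equation}\label{eq:pass}
\bm u_0=\bm x,\qquad \bm y_l=\widetilde{\bm R}_l\bar{\bm u}_{l-1}+\bm p_l,\qquad u_{l,i}=a\,\psi_{l,i}(y_{l,i}/a).
\end{equation}
By Proposition~\ref{prop:regen}(a), $\bm u_l$ is an affine function of $\sum_iS_{l,i}$ ReLUs of the form $\phi(y_{l,i}-\mathrm{const})$. Merge this affine function into the next layer. If every layer has at most $n$ ReLUs, return the resulting network, padded with zeros. Otherwise return the zero network.
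\end{defi}

\section{Optimality of the Regenerative Denoiser}
\subsection{Achievability}
\begin{thm}[Denoising at any WNR]\label{thm:upper}
Let $n$ be sufficiently large in terms of $L$. For all $d\ge1$ and $0<\eta\le\Lambda$, the regenerative denoiser has $\DD\le C_L\min\{1,1/(\eta\Lambda)\}$.
\end{thm}

\begin{proof}
Since $\DD\le1$, it suffices to prove $\DD\le C_L\varepsilon^2$ when $\varepsilon\le1$. In that case $\sigma^2\le\Lambda$ and $\Lambda^{-2}\le\delta\le1$. Fix $\bm w\in\mathcal W$ and $\|\bm x\|\le1$.

\emph{Step 1: the network fits.} Layer $l$ has more than $n$ ReLUs only if fewer than $\delta n/2$ of the $S_{l,i}$ vanish, or $\sum_i\max\{S_{l,i}-1,0\}>\delta n/2$. By the Chebyshev and Markov inequalities this has probability at most $4/(\delta n)+2\delta\le3\varepsilon^2$. As the loss is at most one, we may analyze $\widehat\FF$ in place of the returned network.

\emph{Step 2: growth of the noise.} For large $\Lambda$ we have $B^2\le36\Lambda$, and \eqref{eq:tau} gives
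\[
\log\tau_l\le \Lambda/8+C_0(1+2\log\Lambda)+C_0U_l\le\Lambda/4+36C_0\Lambda\tau_{l-1}^2 .
\]
Thus $\tau_1\le E_1^{1/4}$. If $\tau_l\le E_l^{1/4}$ with $l\ge1$, then $\log\tau_{l+1}\le\Lambda/4+36C_0\Lambda\sqrt{E_l}\le E_l/4$, because $E_l\ge e^\Lambda$. Hence $\tau_L\le n^{1/4}$.

\emph{Step 3: every layer holds a Gaussian observation.} We claim that for $0\le l\le L$ there are a random vector $\bm\xi_l$ and an independent standard Gaussian vector $\bm g_l$ with
\begin{equation}\label{eq:inv}
\TV(\bm u_l,\ \bm\xi_l+a\tau_l\bm g_l)\le C_L\varepsilon^2,\qquad \EE\|\bm\xi_l-\bm h_l\|^2\le C_L\varepsilon^2,\qquad \|\bm\xi_l-\bm h_l\|\le1 .
\end{equation}
For $l=0$ take $\bm\xi_0=\bm x$. Assume \eqref{eq:inv} for $l-1$ and write $\bm\xi=\bm\xi_{l-1}$. The vector $\bm u_{l-1}$ is independent of $\bm Z_l$ and of the draws for layer $l$. At a cost of $C_L\varepsilon^2$ in total variation we may therefore replace it by $\bm\xi+a\tau_{l-1}\bm g_{l-1}$, also taken independent of them. With $\bm z=\bm W_l\bar{\bm\xi}$ and $\widetilde{\bm Z}=\widetilde{\bm R}_l-\bm W_l$, we then have
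\begin{equation}\label{eq:y}
\bm y_l=\bm z+\widetilde{\bm Z}\bar{\bm\xi}+\big(a\tau_{l-1}\bm A_l\bm g_{l-1}+\bm p_l\big).
\end{equation}

For $l=1$ the bracket is zero and $U_1=0$. For $l\ge2$, \eqref{eq:norm} and $\lambda_{l,i}\le2$ give $\|\bm A_l\|\le1+3\sqrt2\sigma\le B$, except with probability $e^{-n/2}$. On this event, the conditional law of the bracket given $\bm\xi$, $\widetilde{\bm Z}$ and all pairs $(\lambda_{l,i},\psi_{l,i})$ is $\NN(\bm0,a^2U_l\bm I)$, by the choice of $\bm p_l$. At a further cost of $e^{-n/2}$ we replace the bracket by an independent vector with this law.

Now condition on $\bm\xi$ alone. The triples $(\lambda_{l,i},\psi_{l,i},y_{l,i})$ are independent across $i$. Given $(\lambda_{l,i},\psi_{l,i})$,
\[
y_{l,i}/a\sim\NN\big(z_i/a,\ U_l+\lambda_{l,i}s\big),\qquad s=\frac{\sigma^2\|\bar{\bm\xi}\|^2}{\varepsilon^2}\le\frac{\sigma^2H^2}{\varepsilon^2}=\frac{\Lambda}{8C_0}\le V_l .
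\]
Apply Proposition~\ref{prop:regen}(b) to each coordinate. The conditional law of $\bm u_l$ is within $n\nu=1/n$ of that of $\bm\xi'+a\tau_l\bm g_l$, where $\bm g_l$ is standard Gaussian given $(\bm\xi,\bm\xi')$, and hence independent of them, and
\[
\EE\big[\|\bm\xi'-\phi(\bm z)\|^2\,\big|\,\bm\xi\big]\le C_0na^2+3\delta\|\bm z\|^2\le(C_0+3H^2)\varepsilon^2 .
\]
Since $\|\phi(\bm z)-\bm h_l\|\le\|\bm\xi-\bm h_{l-1}\|$, it follows that $\EE\|\bm\xi'-\bm h_l\|^2\le C_L\varepsilon^2$. Let $\bm\xi_l=\bm\xi'$ if $\|\bm\xi'-\bm h_l\|\le1$, and $\bm\xi_l=\bm h_l$ otherwise. By Markov's inequality this changes the law by at most $C_L\varepsilon^2$. As $e^{-n/2}+1/n\le\varepsilon^2$, we obtain \eqref{eq:inv} for $l$.

\emph{Step 4: the output.} Replace $\bm u_L$ by $\bm\xi_L+a\tau_L\bm g_L$, and let $\bm A_{L+1}$ be the row $\bm R_{L+1}$ without its last entry. The output error becomes
\[
\bm W_{L+1}(\bar{\bm\xi}_L-\bar{\bm h}_L)+\bm Z_{L+1}\bar{\bm\xi}_L+a\tau_L\bm A_{L+1}\bm g_L .
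\]
The three terms have second moments at most $C_L\varepsilon^2$, $\sigma^2H^2/n$ and $\varepsilon^2\tau_L^2(1+\sigma^2)/n$. The second is at most $\varepsilon^2$ because $\Lambda\le n$, and so is the third by Step 2.
\end{proof}

\begin{rem}[Test accuracy]
Let $(\bm x,y)$ follow any test distribution with $\|\bm x\|\le1$ and $y\in\{\pm1\}$. For every margin $\mu\in(0,1]$, Markov's inequality gives
\[
\Pr\big(y\FF(\bm x|\hat{\bm w})\le0\big)\le\Pr\big(y\FF(\bm x|\bm w)<\mu\big)+\frac{C_L}{\mu^2\eta\Lambda}.
\]
At any fixed WNR, the denoised network thus retains in the limit all the accuracy that the clean network attains with a fixed margin.
\end{rem}

\subsection{Converse}
The regenerative denoiser exponentiates the noise variance once per layer. The next theorem shows that the resulting rate cannot be improved.

\begin{thm}[Performance limit]\label{thm:lower}
There are absolute constants $c,\Lambda_0>0$ such that, whenever $\Lambda\ge\Lambda_0$,
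\[
\DD^*\ge c^L\min\{1,1/(\eta\Lambda)\}\qquad\text{for all } d\ge1 \text{ and } \eta>0 .
\]
The bound holds for every estimator of $\FF(\bm x|\bm w)$, even one that is given $\bm x$ and the exact values of $\bm W_2,\dots,\bm W_{L+1}$.
\end{thm}

\begin{proof}
(Sketch; the full proof is in Appendix~\ref{app:B}.) A bit can be encoded in the law of a pre-activation so that it shifts the mean of the ReLU by $\varepsilon$, yet shifts the law of the noisy observation by only $\delta\approx e^{-c\sigma^2/\varepsilon^2}$. Take $m$ such bits, with $m$ a small power of $1/\delta$. They can share a secret bit that is invisible to any $cm^{1/8}$ of them, but is read by an orthogonal matrix followed by ReLUs and an average. The secret leaks by only $\exp(-\delta^{-c})$, while its effect on the output shrinks by a constant factor. After $L$ layers the leakage is far below $1/n$ as soon as $\sigma^2/\varepsilon^2\ge C\Lambda$.
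\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give \eqref{eq:main}.

\begin{rem}[The hard networks have WNR of order $\eta$]
The construction uses at most half of each hidden layer. For $L\ge2$ and $d\le n$, place identity matrices on the unused halves of $\bm W_2,\dots,\bm W_L$. This changes neither the function nor the proof, and makes the mean-square weight of the network at least $c/n$. The converse is therefore not an artifact of small weights.
\end{rem}

\section{Conclusion}
The worst-case error of denoising a ReLU network with $L$ spectrally bounded hidden layers has order $1/(\eta\log^{(L)}n)$. No fixed noise level prevents the recovery of the function, and affine denoisers are suboptimal by an unbounded factor. On the other hand, reaching a small error $\DD$ requires a width that is a tower of $L$ exponentials in $\Theta_L(1/(\eta\DD))$. Large gains on deep networks of moderate width must therefore rely on properties of the weights other than their spectral norms.

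These results are information-theoretic, and we do not propose the regenerative denoiser for practical widths. It needs the noise variance, its weights can be very large, and the denoised network is assumed to run without further noise. The dependence of the constants on $L$, and the corresponding limit for noisy training, remain open.

\appendices
\section{Proof of Proposition~\ref{prop:regen}}\label{app:A}
Put $P_i(t)=(1+t^2)^{-i}$. From $1+t^2\le2(1+r^2)(1+(t-r)^2)$ we get
\begin{equation}\label{eq:peetre}
P_i(t-r)\le2^i(1+r^2)^iP_i(t)\qquad(t,r\in\RR).
\end{equation}

\emph{Step 1: a band-limited density.} Normalize the squared modulus of a nonzero Schwartz function whose Fourier transform is supported in $[-\frac12,\frac12]$, and convolve it with the normalization of $P_4$. The result is a smooth probability density $k$ whose Fourier transform $\hat k$ is supported in $[-1,1]$. By \eqref{eq:peetre}, $cP_4\le k\le CP_4$.

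Choose a Schwartz function $\chi$ with $\hat\chi(\omega)=i\omega$ on $[-1,1]$. Then $k^{(r+1)}=\chi*k^{(r)}$, and \eqref{eq:peetre} gives $|\chi|*P_4\le CP_4$. Hence $|k^{(r)}|\le C_1^rk$ for all $r\ge0$, with $C_1$ absolute. For real $v$ define
\[
k_v=\sum_{r\ge0}\frac{(v/2)^r}{r!}\,k^{(2r)} .
\]
Its Fourier transform is $e^{-v\omega^2/2}\hat k(\omega)$, so
\begin{equation}\label{eq:kv}
\int k_v=1,\qquad |k_v|\le e^{C_1^2|v|/2}k,\qquad \gamma_u*k_v=k_{u+v}\quad(u\ge0).
\end{equation}

\emph{Step 2: extrapolation.} For an integer $J\ge1$ let $\lambda_j=1+j/J$, $0\le j\le J$, and let $c_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$ be the Lagrange weights for evaluation at zero. Then $\sum_jc_j=1$, $\sum_jc_j\lambda_j^r=0$ for $1\le r\le J$, and
\[
\sum_j|c_j|\le\sum_j\frac{(2J)^J}{j!\,(J-j)!}\le(4e)^J .
\]
For $s\in[0,V]$ we have $\lambda_js/2\le V$, and therefore
\[
\Big|\sum_jc_jk_{\lambda_js}-k\Big|\le(4e)^J\sum_{r>J}\frac{(C_1^2V)^r}{r!}\,k\le2^{-J}e^{8eC_1^2V}k .
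\]
Take $J=\lceil 12eC_1^2V\rceil$, so that the right side is at most $k$. Then
\begin{equation}\label{eq:pos1}
0\le\sum_jc_jk_{\lambda_js}\le2k\qquad(0\le s\le V).
\end{equation}

\emph{Step 3: signed densities of unit mass.} The index $j$ will be uniform, but the functions $(J+1)c_jk_{-U}$ do not have unit mass. We place the missing mass far to the left, where the ReLU vanishes. Let $\Gamma=1+\sum_j|c_j|$ and $T=4\Gamma\sqrt V/\delta$, and define
\[
b(t)=\frac1{2T}e^{-|t+T^2|/T},\qquad m_j=b+(1-\delta)(J+1)c_j\,(k_{-U}-b).
\]
Each $m_j$ has integral one and does not depend on $s$. By \eqref{eq:kv},
\begin{equation}\label{eq:M}
M:=\max_j\int(1+|t|)^5|m_j(t)|\,dt\le C(J+1)\Gamma\,(e^{CV}+T^{10})\le(e^V/\delta)^C .
\end{equation}
Put $v_j=U+\lambda_js\le3V$ and $d_j=(J+1)^{-1}-(1-\delta)c_j$, so that $\sum_jd_j=\delta$ and $\sum_j|d_j|\le\Gamma$. Then
\[
f:=\frac1{J+1}\sum_j\gamma_{v_j}*m_j=(1-\delta)\sum_jc_jk_{\lambda_js}+\delta b+\sum_jd_j(\gamma_{v_j}*b-b).
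\]
The function $\log b$ is $1/T$-Lipschitz, and $\sqrt{v_j}\le T$. By convexity and $\EE e^{|g|}<3$,
\[
|\gamma_{v_j}*b-b|\le b\ \EE\big(e^{\sqrt{v_j}|g|/T}-1\big)\le\frac{2\sqrt{3V}}{T}\,b\le\frac{\delta}{\Gamma}\,b .
\]
Together with \eqref{eq:pos1}, this shows that $f$ is a probability density with $f\le2k+2\delta b$.

Write $\Delta_y(t)=\phi(y+t)-\phi(y)$. We have $|\Delta_z(t)|\le|t|$ for all $t$, and $|\Delta_z(t)|\le|z|$ for $t\le0$. Also $\int_0^\infty t^2b(t)\,dt=T^2e^{-T}\le1$. Hence
\begin{equation}\label{eq:second}
\int\Delta_z(t)^2f(t)\,dt\le2\int t^2k(t)\,dt+2\delta(z^2+1)\le C+2\delta z^2 .
\end{equation}

\emph{Step 4: positivity.} Let $p=\frac2\pi P_2$, a density with mean zero and variance one, and let $G=\gamma_{\tau^2}*p$. Convolution preserves \eqref{eq:peetre}, so $G(q-r)\le4(1+r^2)^2G(q)$. We claim that
\begin{equation}\label{eq:flat}
|G'|\le C\tau^{-1/2}G .
\end{equation}
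Indeed, $G(q)=\EE\,p(q-\tau g)$ and $G'(q)=-\tau^{-1}\EE[g\,p(q-\tau g)]$. The event $|g|\le\sqrt\tau$ contributes at most $\tau^{-1/2}G(q)$ to $|G'(q)|$. By \eqref{eq:peetre}, $G(q)\ge\frac1{16}p(q)\Pr(|\tau g|\le1)\ge c\,p(q)/\tau$. The complementary event therefore contributes at most
\[
C\,G(q)\ \EE\big[|g|(1+\tau^2g^2)^2\,\mathbf 1\{|g|>\sqrt\tau\}\big]\le C\tau^{-1/2}G(q),
\]
which proves \eqref{eq:flat}. Now define
\[
K_j(q|y)=\int m_j(t)\,G\big(q-\Delta_y(t)\big)\,dt .
\]
This has integral one in $q$. The mean value theorem gives $|G(q-\Delta_y(t))-G(q)|\le C\tau^{-1/2}(1+|t|)^5G(q)$, so
\[
|K_j(q|y)-G(q)|\le CM\tau^{-1/2}G(q).
\]
By \eqref{eq:M}, a sufficiently large absolute $C_0$ ensures both $CM\tau^{-1/2}\le1$ and $M/\tau\le\delta^2$. In particular, $K_j(\cdot|y)$ is a probability density.

Draw $j$ uniformly, then $y\sim\NN(z,v_j)$, then $q\sim K_j(\cdot|y)$. By Fubini's theorem, $\phi(y)+q$ has density
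\[
u\mapsto\frac1{J+1}\sum_j\EE\int m_j(t)\,G\big(u-\phi(z+\sqrt{v_j}\,g+t)\big)\,dt=\int f(t)\,G\big(u-\phi(z+t)\big)\,dt .
\]
Thus $\phi(y)+q$ has exactly the law of $\xi_0+\tau g'$, where $\xi_0=\phi(z+t)+\zeta$ and the variables $t\sim f$, $\zeta\sim p$, $g'\sim\NN(0,1)$ are independent. By \eqref{eq:second}, $\EE(\xi_0-\phi(z))^2\le C+2\delta z^2$.

\emph{Step 5: realization by ReLUs.} Fix $j$. As $y$ increases, $\Delta_y(t)$ moves monotonically from $0$ to $t$. Hence
\[
\Psi(y)=\tau^{-1}\int|m_j(t)|\,|\Delta_y(t)|\,dt
\]
is continuous and nondecreasing, with values in $[0,\delta^2]$. Since $\int|G'|\le1/\tau$,
\[
\TV\big(K_j(\cdot|y),K_j(\cdot|y')\big)\le\tfrac12|\Psi(y)-\Psi(y')| .
\]
Choose $y_1<\dots<y_I$ so that $\Psi$ increases by at most $\nu$ on each of the $I+1$ intervals they determine. By chaining maximal couplings, construct $q_i\sim K_j(\cdot|y_i)$ with $\Pr(q_i\ne q_{i+1})\le\frac12(\Psi(y_{i+1})-\Psi(y_i))$. Let
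\[
Q(y)=q_1+\sum_{i<I}(q_{i+1}-q_i)\,\frac{\phi(y-y_i)-\phi(y-y_{i+1})}{y_{i+1}-y_i}
\]
be their piecewise linear interpolation. Only the indices with $q_i\ne q_{i+1}$ need ReLUs, so the expected number of ReLUs in $Q$ is at most $\delta^2$. For any fixed $y$, let $y_i$ be an endpoint of an interval that contains it. Then $Q(y)=q_i$ except with probability $\nu/2$, so the law of $Q(y)$ is within $\nu$ of $K_j(\cdot|y)$.

Finally, draw $j$ uniformly and put $\lambda=\lambda_j$. Independently of $j$, with probability $1-\delta$ let $\psi=\phi+Q$, with $Q$ constructed for this $j$. With probability $\delta$ let $\psi$ be a constant drawn from $\NN(0,\tau^2)$. This gives (a). It gives (b) with $\xi=\xi_0$ in the first case and $\xi=0$ in the second, which adds at most $\delta z^2$ to the mean squared error. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:B}
A \emph{block} of depth $l$ and size $N$ is a function
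\[
\Phi(\bm z)=N^{-1/2}\,\bm a^\top\phi\big(\bm A_l\,\phi(\cdots\bm A_2\,\phi(\bm z))\big),\qquad \bm z\in\RR^N,
\]
where $\|\bm a\|\le1$ and the $\bm A_i$ are $N\times N$ with $\|\bm A_i\|\le1$. It satisfies $\Phi(\bm z)^2\le\|\bm z\|^2/N$. Fix a noise variance $v$. We say that $\Phi$ has \emph{gap} $\alpha>0$ and \emph{leakage} $\delta$ if there are distributions $\pi_+,\pi_-$ on $\RR^N$ with
\[
\EE_{\pi_\pm}\|\bm z\|^2\le N,\qquad \EE_{\pi_+}\Phi-\EE_{\pi_-}\Phi\ge\alpha,\qquad \TV\big(\pi_+*\NN(\bm0,v\bm I),\ \pi_-*\NN(\bm0,v\bm I)\big)\le\delta .
\]
In that case $\EE_{\pi_\pm}\Phi^2\le1$ and $\alpha\le2$.

\begin{lem}[One neuron]\label{lem:base}
For an absolute $\alpha_1>0$ and every $v>0$, the block $\phi$ of depth and size one has gap $\alpha_1$ and leakage $Ce^{-cv}$.
\end{lem}

\begin{proof}
Let $k$ be as in Appendix~\ref{app:A}. The function $\phi k$ is continuous and integrable but not differentiable at zero, so its Fourier transform does not have compact support. Hence $\int\phi(t)k(t)\cos(\omega t+\vartheta)\,dt>0$ for some $\omega>2$ and some $\vartheta$. The functions $k(t)(1\pm\cos(\omega t+\vartheta))$ are probability densities, since $\hat k(\pm\omega)=0$. Rescale both by the same factor so that their second moments are at most one. This defines $\pi_\pm$ and $\alpha_1$.

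The Fourier transform of $\pi_+-\pi_-$ is bounded, has compact support, and vanishes on an interval $[-\omega_0,\omega_0]$. So $\gamma_v*(\pi_+-\pi_-)$ is bounded by $Ce^{-v\omega_0^2/2}$. By Chebyshev's inequality, its $L^1$ norm is at most $CAe^{-v\omega_0^2/2}+2(1+v)/A^2$ for every $A>0$. Take $A=e^{v\omega_0^2/6}$.
\end{proof}

\begin{lem}[A secret that one layer can read]\label{lem:secret}
For every integer $\kappa\ge1$ there are $m\le C\kappa^8$, an orthogonal $m\times m$ matrix $\bm O$, and distributions $\mu_+,\mu_-$ on $\{\pm1\}^m$ with the following properties. The two distributions have the same marginal on every set of at most $\kappa$ coordinates, and $F(\bm b)=m^{-1}\sum_i\phi((\bm O\bm b)_i)$ satisfies $\EE_{\mu_+}F-\EE_{\mu_-}F\ge1/18$.
\end{lem}

\begin{proof}
Let $R=4\kappa^2$, let $q$ be a power of two in $[81R^2,162R^2]$, and let $m=q^2$. Let $\bm H$ be a symmetric $q\times q$ Hadamard matrix with entries $\pm1$. Identify $\RR^m$ with the $q\times q$ matrices, and let $\bm O$ be the orthogonal map $\bm b\mapsto\bm H\bm b\bm H/q$.

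We encode a map $p:[q]\to[q]$ as in the Maiorana--McFarland construction. With independent uniform signs $s_i$, put $b_{ij}=s_iH_{p(i),j}$. Then
\[
(\bm O\bm b)_{jk}=\sum_{i:\,p(i)=k}H_{ji}s_i
\]
is a sum of $N_k=|p^{-1}(k)|$ independent signs. Its expected positive part is $1/2$ when $N_k=1$, and is always at most $\sqrt{N_k}/2$.

Let $\mu_\infty$ be the law of $\bm b$ when $p$ is uniform. Let $\mu_r$ be its law when $p=p_2\circ p_1$, for independent uniform maps $p_1:[q]\to[r]$ and $p_2:[r]\to[q]$. In the second case at most $r$ of the $N_k$ are nonzero, so $\sum_k\sqrt{N_k}\le\sqrt{rq}$. Therefore
\begin{equation}\label{eq:gap}
\EE_{\mu_\infty}F\ge\tfrac12(1-1/q)^{q-1}\ge\tfrac16,\qquad \EE_{\mu_r}F\le\tfrac12\sqrt{r/q}\le\tfrac1{18}\quad(r\le R^2).
\end{equation}

Any $\kappa$ entries of $\bm b$ lie in $\kappa'\le\kappa$ rows. Given the partition of these rows by their values under $p_1$, the law of the entries does not depend on $r$. A particular partition into $i$ classes has probability $r(r-1)\cdots(r-i+1)/r^{\kappa'}$. This is a polynomial in $1/r$, whose value at zero is one for the partition into singletons and zero otherwise. Hence, for every event determined by $\kappa$ entries, there is a polynomial $P$ of degree at most $\kappa$ such that the event has probability $P(1/r)$ under $\mu_r$ and $P(0)$ under $\mu_\infty$.

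Every point of $[0,1/R]$ is within $R^{-2}$ of some $1/r$ with $R\le r\le R^2$. For a polynomial $P$ of degree at most $\kappa$, the Markov brothers' inequality on this interval reads $\max|P'|\le2\kappa^2R\max|P|$. Since $2\kappa^2/R=1/2$, we obtain
\[
|P(0)|\le\max_{[0,1/R]}|P|\le2\max_{R\le r\le R^2}|P(1/r)| .
\]
By the Hahn--Banach theorem there are reals $e_R,\dots,e_{R^2}$ with $\sum_r|e_r|\le2$ and $P(0)=\sum_re_rP(1/r)$ for all such $P$. In particular $\sum_re_r=1$. Let $e_r^+$ and $e_r^-$ be the positive and negative parts of $e_r$, and put $\Sigma=\sum_re_r^+=1+\sum_re_r^-\le3/2$. The distributions
\[
\mu_+=\frac1\Sigma\Big(\mu_\infty+\sum_re_r^-\mu_r\Big),\qquad \mu_-=\frac1\Sigma\sum_re_r^+\mu_r
\]
have the required marginals. By \eqref{eq:gap} and $F\ge0$, $\EE_{\mu_+}F-\EE_{\mu_-}F\ge\frac19-\frac1{18}$.
\end{proof}

\begin{lem}[One more layer]\label{lem:amp}
There is an absolute $C_2$ with the following property. Suppose that a block of depth $l$ and size $N$ has gap $\alpha$ and leakage $\delta$, and that $C_2\kappa^8/\alpha^2\le1/(2\delta)$ for an integer $\kappa\ge1$. Then some block of depth $l+1$ and size at most $N/\delta$ has gap $\alpha/72$ and leakage $2^{-\kappa}$.
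\end{lem}

\begin{proof}
Take $m,\bm O,\mu_\pm,F$ from Lemma~\ref{lem:secret}, and let $r=\lceil2\cdot72^2/\alpha^2\rceil$. Choose $C_2$ so that $2rm\le C_2\kappa^8/\alpha^2$. Then $2rm\delta\le1/2$. The new block has size $N'=2rmN$. Its input consists of vectors $\bm z_{ij},\bm z'_{ij}\in\RR^N$ for $i\le m$ and $j\le r$, and it computes
\[
\Phi'=F(\bm X),\qquad X_i=\frac1{2r}\sum_{j=1}^r\big(\Phi(\bm z_{ij})-\Phi(\bm z'_{ij})\big).
\]
To see that this is a block, let $\bm h\in\RR^{N'}$ collect the last hidden layers of the $2rm$ copies of $\Phi$. Then $\bm X=(2rN)^{-1/2}\bm M\bm h$, where the rows of $\bm M$ have disjoint supports and norm at most one. So $\Phi'=N'^{-1/2}\sum_im^{-1/2}\phi((\bm O\bm M\bm h)_i)$ with $\|\bm O\bm M\|\le1$, and we pad with zeros.

To define $\pi'_\pm$, draw $\bm b\sim\mu_\pm$, and then draw independently $\bm z_{ij}\sim\pi_{b_i}$ and $\bm z'_{ij}\sim\pi_{-b_i}$. The second-moment condition is inherited. Given $\bm b$, the variable $X_i$ has variance at most $1/(2r)$ and mean $\beta b_i$, where $\beta=\frac12(\EE_{\pi_+}\Phi-\EE_{\pi_-}\Phi)\ge\alpha/2$. The function $F$ is positively homogeneous and $m^{-1/2}$-Lipschitz, so $|\EE F(\bm X)-\beta\,\EE F(\bm b)|\le(2r)^{-1/2}$ under either distribution. The new gap is thus at least $\alpha/36-\sqrt{2/r}\ge\alpha/72$.

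Consider the noisy observation of the $2r$ vectors with first index $i$. Its laws given $b_i=+1$ and $b_i=-1$ are within $\delta'=2r\delta$ in total variation. They can therefore be written as $(1-\delta')Q_0+\delta'Q_\pm$, with a common distribution $Q_0$. So the whole observation can be generated from the restriction of $\bm b$ to an independent random set, which contains each index independently with probability $\delta'$. If this set has at most $\kappa$ elements, the restriction has the same law under $\mu_+$ and $\mu_-$. The set is larger with probability at most $(m\delta')^{\kappa+1}\le2^{-\kappa}$.
\end{proof}

We now prove the theorem. Put $\varepsilon^2=\min\{1/5,\ \sigma^2/(C_3\Lambda)\}$ and $v=\sigma^2/\varepsilon^2\ge C_3\Lambda$. For a large absolute $C_3$, Lemma~\ref{lem:base} gives a block of depth one with gap $\alpha_1$ and leakage $e^{-9\Lambda}=E_1^{-9}$.

Let $\alpha_l=72^{1-l}\alpha_1$. Given a block of depth $l$ with gap $\alpha_l$ and leakage $E_l^{-9}$, apply Lemma~\ref{lem:amp} with $\kappa=\lceil13E_l\rceil$. Its hypothesis holds if $E_l\ge2\cdot14^8C_2/\alpha_l^2$. This is true for all $l\ge1$ when $\Lambda_0$ is large, because $E_l$ grows as a tower. The new leakage is at most $2^{-13E_l}\le E_{l+1}^{-9}$. We arrive at a block $\Phi$ of depth $L$ with gap $\alpha_L$, leakage $n^{-9}$ and size
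\[
N\le\prod_{l=1}^{L-1}E_l^9\le(\log n)^{18}.
\]

Place $t=\lfloor n/(2N)\rfloor\ge\sqrt n$ copies of $\Phi$ side by side, with output weights $t^{-1/2}(\bm a,\dots,\bm a)$ and no biases. This fixes $\bm W_2,\dots,\bm W_{L+1}$, all of norm at most one. Under hypothesis $\pm$, draw $\bm z_1,\dots,\bm z_t$ independently from $\pi_\pm$. Let the first column of $\bm W_1$ be $\varepsilon n^{-1/2}(\bm z_1,\dots,\bm z_t,\bm0)$, and let its other columns be zero. Since $\EE\|\bm W_1\|^2\le\varepsilon^2/2$, we have $\bm w\in\mathcal W$ with probability at least $0.9$. At $\bm x=(1,0,\dots,0)$,
\[
\FF(\bm x|\bm w)=\varepsilon\sqrt{\frac{tN}{n}}\cdot\frac1t\sum_{i=1}^t\Phi(\bm z_i),\qquad \frac14\le\frac{tN}{n}\le\frac12 .
\]
The means of this output under the two hypotheses differ by at least $\varepsilon\alpha_L/2$, and its variance under each is at most $\varepsilon^2/t$. For large $\Lambda_0$, it is within $\varepsilon\alpha_L/8$ of its mean with probability at least $1-64/(\alpha_L^2t)\ge0.95$.

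The only part of $\bm r$ that depends on the hypothesis is a multiple of $(\bm z_i+\sqrt v\,\bm g_i)_{i\le t}$, with standard Gaussian $\bm g_i$. Hence the two laws of $\bm r$ are within $tn^{-9}\le0.1$ in total variation. Given any estimator of $\FF(\bm x|\bm w)$, test the hypotheses by comparing it with the midpoint of the two means. Under one of the hypotheses this test errs with probability at least $0.45$. Under that hypothesis, with probability at least $0.45-0.05-0.1=0.3$, we have $\bm w\in\mathcal W$ and an estimation error of at least $\varepsilon\alpha_L/8$. The worst-case error of the estimator is therefore at least
\[
0.3\,(\varepsilon\alpha_L/8)^2\ \ge\ c^L\min\{1,1/(\eta\Lambda)\}.
\]
\hfill$\blacksquare$

\end{document}
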